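# Metric Facility Location with Hard Capacities: Constant Approximation in Constant Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study metric facility location with hard capacities in a complete bipartite network of $N$ facilities and clients, with messages of $O(\log N)$ bits. For polynomially bounded integer costs, we give a randomized algorithm that, with high probability, computes an $O(1)$ approximation in $O(1)$ communication rounds. The approximation constant is very large. Opening costs and capacities may be non-uniform, and no capacity is exceeded. More generally, the cost of a facility may be any nondecreasing function of its load that has an $O(\log N)$-bit description. Metric minimum-cost bipartite perfect matching is a special case. The main tool is a random graph of near-linear size with the following property: every bounded integer potential that is feasible on the graph is, up to a factor 7, feasible for the full metric at almost every point.

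**Keywords:** facility location, capacities, distributed approximation, minimum-cost matching, sparsification

## 1. INTRODUCTION

How good a solution can a network find in a constant number of rounds? Moscibroda and Wattenhofer [20] posed this question for *facility location*, where clients must be assigned to facilities so that the sum of opening and connection costs is small. They let facilities and clients exchange short messages over a complete bipartite network. For general costs, they obtained a polynomial approximation ratio in constant time, and they asked whether metric costs allow faster algorithms.

The answers given since then concern the *uncapacitated* problem. There, each client simply uses the nearest open facility, so it suffices to decide which facilities to open. In the applications that motivate distributed facility location, however, a server or cluster head can handle only a limited number of clients. With such *hard capacities*, the assignment itself becomes difficult. Placing one client may displace a second, which displaces a third, and so on. Even if all facilities are free, one is left with minimum-cost perfect matching, that is, with the earth mover's distance.

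There is a simple constant-round approach: send a sparse spanner of the metric to one node and let that node solve the problem. This gives ratio $O(\log N)$. Better spanners would not give a constant ratio. For some metrics, every spanner with $N\,\mathrm{polylog}\,N$ edges stretches some distance by $\Omega(\log N/\log\log N)$, by the girth argument (see [1]).

We show that a constant ratio is nevertheless achievable in a constant number of rounds. The algorithm is randomized, uses $O(\log N)$-bit messages, and assumes metric, polynomially bounded integer costs. It solves *universal* facility location, in which each facility charges a nondecreasing function of its load, provided that each function can be described in $O(\log N)$ bits. The result is Theorem 7.2. To our knowledge, it is the first constant-round constant approximation for hard-capacitated facility location in general metrics, and also for metric bipartite perfect matching.

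The algorithm has two ingredients. The first is a sparse graph that approximately preserves *dual solutions* of transportation problems, although it may distort individual distances badly. Given weights on the points, it guarantees that every bounded integer function that is 1-Lipschitz on the graph is 7-Lipschitz in the true metric at all points outside a set of tiny weight. We take the weights from a crude solution. An exchange argument then shows that the graph contains a solution of nearly optimal cost, up to a constant factor.

This graph is too large for one node by a polylogarithmic factor. The second ingredient shrinks the instance by that factor, using a local search whose entire execution can be simulated in constant time. Shrinking is responsible for the size of our ratio, which we only bound by $10^{76}$. With messages of $O(\log^7 N)$ bits it can be omitted, and the ratio drops to 1514. We have not optimized either constant.

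Section 2 reviews earlier work and Section 3 fixes the model. The sparsification algorithm is described in Section 4 and analyzed in Section 5. Section 6 shows how to shrink an instance. Section 7 removes a simplifying assumption and proves the main theorem, and Section 8 concludes.

## 2. RELATED WORK

For uncapacitated metric facility location in the bipartite model of [20], Pandit and Pemmaraju [22] obtained a constant ratio in logarithmic time. Hegeman and Pemmaraju [12] reduced the expected time to $O((\log\log N)^3)$. On a clique, uniform opening costs can be handled in three rounds [10]. Non-uniform costs reduce to ruling sets [5], for which $O(\log\log\log N)$ rounds [13] and later $O(1)$ rounds [7] were achieved. Constant-round algorithms are also known for Euclidean clustering in the massively parallel model [9]. None of these algorithms handles capacities. In general networks, capacities make domination inherently non-local [17].

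Sequentially, constant approximations with hard capacities were first obtained by local search, for uniform capacities in [16] and non-uniform ones in [21]. Mahdian and Pál [19] extended this to universal facility location. Our exchange paths come from these papers, and the forest argument in Lemma 6.2 is a simplified form of the one in [19, 21].

For transportation problems, Becker et al. [4] compute $(1+\varepsilon)$-approximate transshipments in polylogarithmically many rounds of the broadcast congested clique. They improve a spanner solution by many gradient steps. We settle for a constant ratio and need a single improvement step. In constant-dimensional Euclidean space, the earth mover's distance can be estimated in constantly many parallel rounds [2].

Several of our tools have antecedents. Sampled pivots are used as in Thorup and Zwick [23], and random links at all scales resemble Kleinberg's small worlds [15]. Sampling edges and taking a union bound over dual solutions appears, for example, in Assadi's matching algorithm [3]. The new point here is that a union bound over the pivots alone suffices. Splitting a problem into a part of low degree and a part with few vertices follows Jurdziński and Nowicki [14]. The routing in Lemma 6.4 is close to the nearest-neighbor routine of Bui et al. [6].

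## 3. MODEL

There is a set $F$ of $m$ facilities and a set $C$ of $n$ clients, and $N=m+n$. Every facility is linked to every client. In each synchronous round, a link carries one *word* of $O(\log N)$ bits in each direction. Nodes have distinct one-word identifiers. *With high probability* (w.h.p.) means with probability $1-N^{-\Omega(1)}$. We assume that $N$ exceeds a suitable constant.

The connection cost $c_{ij}$ is known to facility $i$ and client $j$. Costs are *metric*, that is, $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. Facility $i$ knows a nondecreasing function $f_i$ on $\{0,\dots,n\}$ with $f_i(0)=0$, which may take the value $\infty$. It is described by $O(1)$ words and can be evaluated in polynomial time. All finite costs are nonnegative integers bounded by $N^{O(1)}$.

A solution is a map $\sigma:C\to F$. With loads $l_i=|\sigma^{-1}(i)|$, its cost is
$$\sum_{j\in C}c_{\sigma(j)j}+\sum_{i\in F}f_i(l_i).$$
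We assume that the optimum $OPT$ is finite. In the end, every client must know its facility. A hard capacity $u_i$ is modeled by letting $f_i$ equal the opening cost on $\{1,\dots,u_i\}$ and $\infty$ beyond.

**Site instances.** Until Section 7 we work with instances of a special form. There is a metric space $(V,d)$ of $t$ *sites*, with positive, polynomially bounded integer distances between distinct sites. Every client or facility $x$ is located at a site $h(x)$, which it knows. Connecting $j$ to $i$ costs $d(h(j),h(i))$.

A fixed set of $s\ge t$ facilities and $s$ clients serve as *operators*. Each site $v$ has its own pair of operators, a facility $i_v$ and a client $j_v$, and both know $d(v,\cdot)$. In Sections 4 to 6 we assume $s>N^{1/3}$.

The operators can simulate a clique with constant overhead. Number each side by $\mathbb Z_s$, and send a word from $a$ to a node $b$ on the same side through node $a+b$ of the other side. One client operator is the *leader*. Every facility can send its site and function to all clients, and $i_v$ can count the clients at $v$. We may therefore assume that the leader knows the instance except for $d$.

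Let $g_v(z)$ be the least cost of splitting a load $z$ among the facilities at $v$. This function is nondecreasing, and $j_v$ can compute it by dynamic programming. A *plan* specifies how many clients $x_{uv}$ of site $u$ are served at site $v$.

If the operators of each site know its row, a plan can be *delivered* in $O(1)$ rounds. Site $v$ learns its column, numbers its incoming slots, and returns an interval of slots to each $u$. Operator $i_u$ hands these slots to clients at $u$. Operator $j_v$ divides the slots optimally into intervals, one for each facility at $v$. Every facility then announces its site and interval to all clients.

**Known results.** We use the following facts.

- *Routing* [18]. In a clique of $\Theta(s)$ nodes, if each node is the source and the destination of $O(s)$ words, then all words can be delivered in $O(1)$ rounds.
- *Spanners* [8]. In such a clique, a subgraph of a weighted input graph with $O(s)$ edges and stretch $O(\log s)$ can be computed w.h.p. in $O(1)$ rounds. We let the integer $\lambda=\Theta(\log N)$, $\lambda\ge 8$, bound this stretch.
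- *Sequential approximation* [19]. Metric universal facility location has a polynomial-time 8-approximation. (That paper allows clients to be split. For the functions $f_i(\lceil z\rceil)$, a minimum-cost flow computation removes splitting at no cost.)

All graphs on $V$ have edge lengths $d$, so the shortest-path distance $d_H$ of a graph $H$ is at least $d$. A function $\varphi$ on $V$ is *$H$-Lipschitz* if $|\varphi(u)-\varphi(v)|\le d(u,v)$ on every edge of $H$. Let $H$ be connected, and take two multisets of sites of equal size. By flow duality, the cheapest perfect matching between them under $d_H$ costs the sum of $\varphi$ over the first minus its sum over the second, for some integer $H$-Lipschitz $\varphi$.

**Exchange paths.** Let $\sigma$ and $\sigma^*$ map the clients to targets (facilities or sites) or to a symbol $\bot$, and let $l$ and $l^*$ be their loads. For each client $j$ draw an arc from $\sigma(j)$ to $\sigma^*(j)$, using a fresh vertex for every occurrence of $\bot$. A target $x$ has *excess* if $l_x>l_x^*$ and *deficit* if $l_x<l_x^*$.

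The arcs decompose into cycles and paths such that $\max\{0,l_x-l_x^*\}$ paths start at $x$ and $\max\{0,l_x^*-l_x\}$ paths end there. *Switching* the clients of a path from $\sigma$ to $\sigma^*$ moves one unit of load from its start to its end. Switching a cycle changes no load.

## 4. ALGORITHM

The leader solves the problem twice. It first uses a spanner and obtains a crude solution. The places where this solution spends its money determine a weight $\mu(v)$ for each site. The sites then sample a second graph according to these weights, and the leader solves the problem again.

> **Algorithm 1** Sampling$(\mu,\varepsilon,U)$
>
> 1. Place $1+\lfloor t\mu(v)/\mu(V)\rfloor$ *tokens* at every site $v$. Let $M\le 2t$ be their total number. Let $L_D(v)$ consist of the $\min\{D,M\}$ tokens nearest to $v$, with ties broken in a fixed way.
> 2. Set $\eta:=\varepsilon/(1+\log_2M)$ and $q:=\lceil 40\ln N\ln(U+1)/\eta\rceil$.
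> 3. For every power of two $D$ with $1\le D\le M$:
>    - (a) Draw $\lceil 4(M/D)\ln N\rceil$ tokens, and let $P_D$ be the set of their sites. Join every site $v$ to a nearest site $p_D(v)\in P_D$, its *pivot*.
>    - (b) For every site $v$ and every token at $v$, draw $q$ tokens from $L_{2D}(v)$ and join $v$ to their sites.

All draws are uniform and independent. The parameters satisfy $\mu\ge0$, $\mu(V)>0$ and $0<\varepsilon<1$, and $U$ is an integer with $2\le U\le N^{O(1)}$. The resulting graph has $O(t\varepsilon^{-1}\log^4N)$ edges.

> **Algorithm 2** Facility location on a site instance
>
> 1. Compute a spanner $S$ of $(V,d)$ with stretch $\lambda$ and send it to the leader.
> 2. The leader computes an 8-approximation $\sigma$ for the metric $d_S$. Let $l$ be its loads, let $a_j=d_S(h(j),h(\sigma(j)))$, and let $Z$ be its cost under $d_S$. If $Z=0$, deliver it and stop.
> 3. The leader sets
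> $$\mu(v):=\sum_{i:\,h(i)=v}f_i(l_i)+\sum_{j:\,v\in\{h(j),\,h(\sigma(j))\}}a_j .$$
> 4. Run Algorithm 1 with $\varepsilon:=1/(16\lambda^2)$ and $U:=\lambda\max\{1,\max_{u,v}d(u,v)\}$. Let $H$ be the union of its graph and $S$. Send $H$ to the leader.
> 5. The leader computes an 8-approximation for the metric $d_H$. Deliver it.

The idea behind Algorithm 1 is as follows. A site may have $D$ near neighbors, of which a single one reveals that a potential is infeasible. Its own samples will usually miss that neighbor. If many sites are in this situation, however, then all of them miss with a probability that is exponentially small in about $qt/D$. At this scale a Lipschitz function is essentially determined by its values on roughly $t/D$ pivots. The factors $1/D$ cancel, and so a polylogarithmic $q$ is enough.

## 5. ANALYSIS

We begin with Algorithm 1, and first check that pivots are close.

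LEMMA 5.1. *W.h.p., for all $D$ and $v$, Step 3(a) draws a token of $L_D(v)$.*

PROOF. For fixed $D$ and $v$, the failure probability is at most $(1-D/M)^{4(M/D)\ln N}\le N^{-4}$. There are $O(N\log N)$ such pairs. □

Fix $D$ and $P_D$, and write $p=p_D$. A *labeling* is a map $\psi:P_D\to\{0,\dots,U\}$. A pair of sites $(v,w)$ *contradicts* $\psi$ if
$$|\psi(p(v))-\psi(p(w))|>d(p(v),v)+d(v,w)+d(w,p(w)).$$
A site $v$ is *exposed* under $\psi$ if $L_{2D}(v)$ contains a token at some site $w$ such that $(v,w)$ contradicts $\psi$.

LEMMA 5.2. *W.h.p., the following holds for all $D$ and all labelings $\psi$. If no pair drawn in Step 3(b) contradicts $\psi$, then the exposed sites have weight at most $\eta\,\mu(V)$.*

PROOF. Fix $D$, $P_D$ and a labeling whose exposed sites have larger weight. These sites hold more than $\eta t$ tokens. Each draw of such a token finds a contradicting pair with probability at least $1/(2D)$. The probability that no draw does so is at most
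$$\exp\Big(-\frac{q\eta t}{2D}\Big)\le\exp\Big(-20\,\frac tD\ln N\ln(U+1)\Big).$$
Since $|P_D|\le 5(M/D)\ln N\le 10(t/D)\ln N$, the number of labelings is at most $\exp(10(t/D)\ln N\ln(U+1))$. As $t/D\ge1/2$, the union bound gives failure probability at most $N^{-5}$ for each $D$. □

Together, the two lemmas give the central property of the sampled graph.

THEOREM 5.3. *W.h.p., every graph $H$ that contains the output of Algorithm 1 has the following property. For every $H$-Lipschitz $\varphi:V\to\{0,\dots,U\}$ there is a set $X\subseteq V$ with $\mu(X)\le\varepsilon\mu(V)$ such that*
$$|\varphi(v)-\varphi(w)|\le 7\,d(v,w)\qquad\text{for all } v\in V\setminus X,\ w\in V. \tag{1}$$

PROOF. No pair $(v,w)$ drawn for $D$ contradicts the restriction of $\varphi$ to $P_D$, because $p_D(v),v,w,p_D(w)$ is a walk in $H$. Let $X$ be the set of sites that are exposed under one of these restrictions. By Lemma 5.2, $\mu(X)\le\varepsilon\mu(V)$.

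Let $v\notin X$, $w\in V$ and $\tau=d(v,w)$. Choose $D$ such that the number of tokens within distance $\tau$ of $v$ lies in $[D,2D)$. Lemma 5.1 gives $d(v,p_D(v))\le\tau$, and hence $d(w,p_D(w))\le2\tau$. The tokens at $w$ belong to $L_{2D}(v)$, and $v$ is not exposed. Thus
$$|\varphi(p_D(v))-\varphi(p_D(w))|\le4\tau .$$
The two pivot edges add at most $3\tau$. □

We now turn to Algorithm 2. By the choice of $S$ and $\sigma$,
$$Z\le 8\lambda\,OPT\qquad\text{and}\qquad\mu(V)\le2Z. \tag{2}$$
Let $\sigma^*$ be optimal for $d$. Denote its loads by $l^*$, its connection costs by $a_j^*$, their sum by $W^*$, and its total facility cost by $Y^*$.

The optimum may use connections far from all the weight, and Theorem 5.3 says nothing about those. We therefore compare with a mixture of $\sigma$ and $\sigma^*$. Take their exchange paths and cycles, with facilities as targets. For such a path or cycle $Q$, let $a(Q)$ and $a^*(Q)$ be the sums of $a_j$ and $a_j^*$ over its clients. Call a facility $i$ with excess *expensive* if
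$$f_i(l_i)>\sum_{Q\text{ starts at }i}a^*(Q).$$
Switch $Q$ if it starts at an expensive facility or if $a^*(Q)\le a(Q)$. Let $\sigma'$ be the resulting solution.

LEMMA 5.4. *The facility cost of $\sigma'$ is at most $Y^*+W^*$.*

PROOF. A facility that has no excess, or is expensive, ends with load at most $l_i^*$. Any other facility ends with load at most $l_i$, and $f_i(l_i)$ is at most the sum of $a^*(Q)$ over its own paths. These paths have disjoint sets of clients. □

LEMMA 5.5. *If $H$ has the property in Theorem 5.3, then some assignment with the same loads as $\sigma'$ has connection cost at most $7W^*+\lambda\varepsilon\mu(V)$ under $d_H$.*

PROOF. By duality, the least such cost equals
$$\sum_j\big(\varphi(h(j))-\varphi(h(\sigma'(j)))\big) \tag{3}$$
for an integer $H$-Lipschitz $\varphi$. Since $S\subseteq H$, we have $|\varphi(u)-\varphi(v)|\le d_S(u,v)\le\lambda d(u,v)$ for all sites. After a shift, $\varphi$ therefore takes values in $\{0,\dots,U\}$. Let $X$ be its set from Theorem 5.3. Call client $j$ *bad* if $h(j)\in X$ or $h(\sigma(j))\in X$. By the definition of $\mu$,
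$$\sum_{j\text{ bad}}a_j+\sum_{i:\,h(i)\in X}f_i(l_i)\le\mu(X). \tag{4}$$

We bound the contribution of each $Q$ to (3). If $Q$ is not switched, it contributes at most $a(Q)<a^*(Q)$.

Let $Q$ be switched. View it as a walk through sites that alternates between *old* steps, from $h(\sigma(j))$ to $h(j)$, and *new* steps, from $h(j)$ to $h(\sigma^*(j))$. Its contribution is the total decrease of $\varphi$ over the new steps. We distinguish two cases.

1) Some client of $Q$ is not bad, or $Q$ is a path that starts at a site outside $X$. Delete the old steps of all clients that are not bad. Every remaining segment has an end outside $X$. Let $A^*$ be the sum of $a_j^*$ over the new steps of a segment, and $A$ the sum of $a_j$ over its old steps. By (1), $\varphi$ decreases by at most $7(A^*+A)$ from one end of the segment to the other. It increases by at most $A$ over the old steps. So the new steps contribute at most $7A^*+8A$, and $A$ involves only bad clients.

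2) All clients of $Q$ are bad, and $Q$ is a cycle or starts at a site in $X$. Then $Q$ contributes at most $\lambda a^*(Q)$. If $a^*(Q)\le a(Q)$, this is at most $\lambda a(Q)$. Otherwise $Q$ starts at an expensive facility $i$ with $h(i)\in X$, and all such paths from $i$ together contribute at most $\lambda f_i(l_i)$.

Summing over all $Q$ and using $\lambda\ge8$ and (4), we find that (3) is at most $7W^*+\lambda\mu(X)$. □

THEOREM 5.6. *On a site instance with $s>N^{1/3}$, Algorithm 2 computes w.h.p. a 72-approximation in $O(1+(t/s)\log^6N)$ rounds.*

PROOF. By (2) and the choice of $\varepsilon$, we have $\lambda\varepsilon\mu(V)\le OPT$. Lemmas 5.4 and 5.5 show that the optimum under $d_H$ is at most $Y^*+8W^*+OPT\le9\,OPT$. The leader's solution thus costs at most $72\,OPT$ under $d_H$, and no more under $d$.

To run Algorithm 1, the leader draws the sets $P_D$. It sends each site its number of tokens and one membership bit for every $D$, and the sites announce these words to one another. Each site then chooses its edges locally. Routing the $O(t\log^6N)$ edges to the leader takes the stated time.

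For delivery, the leader takes an optimal transportation plan for the chosen loads with acyclic support. It has fewer than $2t$ nonzero entries, so it reaches the sites in $O(1)$ rounds. □

## 6. REDUCING THE NUMBER OF SITES

Theorem 5.6 gives constant time once $t\le s/\log^6N$. In this section we reduce $t$ while keeping all operators.

We call $I'$ an *$\alpha$-reduction* of an instance $I$ if the clients of $I$ that are absent from $I'$ have been assigned, and the following two conditions hold:

- $OPT(I')\le\alpha\,OPT(I)$.
- Every solution of $I'$ of cost $Z'$ completes this assignment to a solution of $I$ of cost at most $Z'+\alpha\,OPT(I)$.

Let $K=\lceil\sqrt{\log N}\rceil$ and assume $t>K$. Let $R_v$ be the distance from $v$ to its $K$-th nearest other site. Then $|R_u-R_v|\le d(u,v)$. At most $K$ sites, including $v$, are at distance less than $R_v$ from $v$. Put
$$r_v=R_v/100,\qquad B_v=\{u\in V: d(u,v)<R_v/4\}.$$

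We first solve a relaxed problem, in which a client is either served nearby or postponed for a penalty. The penalty will later pay for moving the client to a much smaller set of sites.

A *partial assignment* maps each client $j$ either to a site $v$ with $d(h(j),v)<r_{h(j)}$, at price $d(h(j),v)$, or to $\bot$, at price $r_{h(j)}$. Let $\hat g_v$ be $g_v$ with its positive finite values rounded up to powers of two. It can be described by $O(\log N)$ words. The *value* of a partial assignment is $\Phi=W+Y$, where $W$ is the sum of the prices and $Y=\sum_v\hat g_v(l_v)$.

Postponing every client whose connection is too long turns a solution into a partial assignment of at most twice its cost. In particular, the minimum value satisfies $\Phi^*\le2\,OPT$.

To *optimize at $v$* means to reassign optimally, within $B_v\cup\{\bot\}$, the clients that are located in $B_v$ and currently assigned within $B_v\cup\{\bot\}$. Ties are broken by a fixed rule. Let $\mathrm{gain}(v)\ge0$ be the resulting decrease of $\Phi$. For disjoint balls, these operations do not interfere and their gains add up.

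> **Algorithm 3** Shrinking
>
> 1. Run Steps 1 and 2 of Algorithm 2. Send the solution to the sites as a plan with acyclic support, and turn it into a partial assignment.
> 2. Repeat $T:=\lceil14K\ln(16\lambda)\rceil$ times: every site becomes active with probability $1/K$; optimize at each active $v$ whose ball $B_v$ meets the ball of no other active site.
> 3. Among $\lceil\log_2N\rceil$ independent runs of Step 2, deliver the one of least value. The assigned clients leave the instance. Let $l_i$ be the load this puts on facility $i$.
> 4. Choose a small set $P\subseteq V$ such that every $v$ has a nearest site $p(v)\in P$ with $d(v,p(v))\le R_v$.
> 5. Move all postponed clients and all facilities from $v$ to $p(v)$. A facility $i$ that was at $v$ receives the function
> $$f_i'(z):=f_i(l_i+z)-f_i(l_i)+z\,d(v,p(v)).$$

To analyze Step 2, fix a partial assignment $\sigma$ of finite value $W+Y$ and an optimal one $\sigma^*$ of value $W^*+Y^*$. In the next two lemmas, $a_j$ and $a_j^*$ denote their prices, $l$ and $l^*$ their site loads, and $b_j=a_j+a_j^*\le2r_{h(j)}$. We use their exchange paths and cycles, with sites as targets. The first lemma says that high prices can be improved locally.

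LEMMA 6.1. $\ \sum_v\mathrm{gain}(v)\ge\frac12W-\frac32W^*-Y^*$.

PROOF. Give client $j$ the *size* $b_j/(2r_{h(j)})\le1$. For each path or cycle, lay out its clients in order as consecutive half-open intervals with these lengths. Choose $\theta\in[0,1)$ uniformly, and *mark* the clients whose interval meets $\theta+\mathbb Z$. Each client is marked with probability equal to its size. We can therefore fix $\theta$ such that
$$\sum_{j\text{ marked}}r_{h(j)}\le\tfrac12(W+W^*).$$

Cut after every marked client. Each resulting piece has total size at most 3. Indeed, it consists of at most one marked client and at most two runs of unmarked ones; two runs occur only where a cycle wraps around.

Let $L$ be the sum of $b_j$ over a piece. The locations and the old and new sites of its clients lie on a walk of length at most $L$. For every site $v$ on this walk we get $L\le6(r_v+L/100)$, and so $L<7r_v$. Hence the whole piece lies in $B_v$.

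To *apply* a piece, postpone its marked client, if it has one, and switch the others to $\sigma^*$. This increases no load, with one exception. The unmarked last piece of a path that ends at a deficit site $v$ raises the load of $v$ by one. Allot such a piece to $v$, and allot every other piece to any site on its walk.

Applying all pieces allotted to $v$ is a candidate when optimizing at $v$. Only the load of $v$ can increase, and not beyond $l_v^*$. Summing over the clients of these pieces, we obtain
$$\mathrm{gain}(v)\ge\sum_j(a_j-a_j^*)-\sum_{j\text{ marked}}r_{h(j)}-\hat g_v(l_v^*).$$
Adding these inequalities for all $v$ proves the lemma. □

The second lemma does the same for high facility costs.

LEMMA 6.2. $\ \sum_v\mathrm{gain}(v)\ge Y-2Y^*-W-W^*$.

PROOF. Replace each path that starts at an excess site $u$ by a *transfer*. If the path ends at a site $v$ with $d(u,v)<r_u$, transfer one unit from $u$ to $v$ at cost $d(u,v)$. Otherwise, transfer one unit from $u$ to $\bot$ at cost $r_u$.

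In each case the cost is at most the sum of $b_j$ over the path. For a path that ends at a site, this is the triangle inequality. For a path that ends at $\bot$ with last client $j$, it follows from $r_u\le d(u,h(j))+r_{h(j)}$. All transfers together thus cost at most $W+W^*$.

A transfer can be carried out with any client currently assigned to $u$. If its new connection would be too long, postpone it instead. Its price rises by at most the cost of the transfer.

By cancelling cycles, we may assume that the transfers between sites form a forest. This does not increase their cost or change the amount sent or received by any site. Root every tree that has an edge at a deficit site. Group the excess sites by their parent, and let each isolated excess site form its own group. The *center* $v$ of a group is that parent or that isolated site.

A member $u$ of the group satisfies $d(u,v)\le r_u<1.02\,r_v$. The recipients of its transfers, and the locations of the clients assigned to it, are within $1.02\,r_u$ of $u$. All these sites lie in $B_v$. Carrying out all transfers of the group is therefore a candidate when optimizing at $v$. It lowers the load of each member $u$ to $l_u^*$, and raises the load of each recipient $w$ to at most $l_w^*$.

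Different groups have different centers. Every excess site belongs to one group. Every deficit site receives from at most two groups, namely its children and the group of its parent. Hence
$$\sum_v\mathrm{gain}(v)\ge\sum_{u\text{ excess}}\big(\hat g_u(l_u)-\hat g_u(l_u^*)\big)-2\sum_{w\text{ deficit}}\big(\hat g_w(l_w^*)-\hat g_w(l_w)\big)-W-W^*.$$
The first sum minus one copy of the second equals $Y-Y^*$, and the second sum is at most $Y^*$. □

LEMMA 6.3. *W.h.p., the partial assignment delivered in Step 3 has value $\Phi\le30\,OPT$.*

PROOF. Four times the bound of Lemma 6.1, plus the bound of Lemma 6.2, gives
$$5\sum_v\mathrm{gain}(v)\ge\Phi-7\Phi^*.$$
If $B_u$ meets $B_v$, then $4d(u,v)<R_u+R_v\le2R_v+d(u,v)$, and so $d(u,v)<R_v$. Thus $v$ competes with at most $K-1$ other sites. In each iteration we optimize at $v$ with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. The value $\Phi'$ after the iteration therefore satisfies
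$$E[\Phi'-7\Phi^*]\le\Big(1-\frac1{14K}\Big)(\Phi-7\Phi^*).$$
The initial value is at most $16\lambda\,OPT$ by (2). After $T$ iterations, the expected value is at most $7\Phi^*+OPT\le15\,OPT$. By Markov's inequality, each run ends with value at most $30\,OPT$ with probability at least $1/2$. □

Step 2 has many iterations, but they need not be executed one after another.

LEMMA 6.4. *Steps 2 and 3 can be performed in $O(1)$ rounds.*

PROOF. Let $\Gamma$ be the graph that joins $u$ and $v$ if $u\in B_v$ or $v\in B_u$. Either condition implies $d(u,v)<R_v/3$. Each site thus has at most $K$ neighbors, counting itself. It lists them under $K$ *ports*, with repetitions if necessary.

The state of a site is its row of the current plan. After one iteration, this row is determined by the following data of the sites within three hops: previous rows, random bits, radii, functions $\hat g$, and incident edges of $\Gamma$ with their lengths. It suffices that each site learns the initial data within $\rho=3T+1$ hops. These amount to $\mathrm{polylog}\,N$ words per site, including the random bits of all runs.

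Split $V$ into $\rho$ blocks of at most $\lceil t/\rho\rceil$ sites. Dedicate one operator to each sequence of $\rho$ pairs (port, block). There are enough operators, since
$$(K\rho)^\rho=2^{O(\sqrt{\log N}\,(\log\log N)^2)}=N^{o(1)}.$$
For each of its pairs, the operator learns where that port leads from every site of that block. It receives at most $t+\rho$ words, and every site sends $N^{o(1)}$ words.

The operator now follows its port sequence from every start site. If each step leaves from the prescribed block, it reports the endpoint to the start site. Every walk of length $\rho$ is followed by some operator. Since $\Gamma$ has loops, each site learns the names of all sites within $\rho$ hops. It sends its data to these at most $K^\rho=N^{o(1)}$ sites. All these exchanges take $O(1)$ rounds by routing.

Each site now simulates all runs and computes its contribution to each final value. One operator per run adds up these contributions and announces the total. □

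THEOREM 6.5. *Given a site instance with $t>K$ sites and $s>N^{1/3}$, Algorithm 3 computes w.h.p., in $O(1)$ rounds, a $10^4$-reduction with at most $t/\log^{1/3}N$ sites.*

PROOF. In Step 4, sample each site with probability $(\ln K)/K$. Then add every site $v$ that has no sampled site within distance $R_v$. The expected size of this set is at most $t(1+\ln K)/K$. A trial requires two bits from every site, so $\lceil\log_2N\rceil$ trials fit into $O(1)$ rounds. W.h.p., the smallest set has at most $2t(1+\ln K)/K\le t/\log^{1/3}N$ sites.

The round bound now follows from Lemma 6.4. The functions $f_i'$ are nondecreasing and are again described by $O(1)$ words.

Consider a postponed client at $u$ and a facility at $v$. Including the linear term of $f_i'$, connecting them in the new instance costs $\pi=d(p(u),p(v))+d(p(v),v)$. Since $d(v,p(v))\le d(v,p(u))$, we have
$$d(u,v)-R_u\le\pi\le3\,d(p(u),v)\le3\,(d(u,v)+R_u). \tag{5}$$
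The client contributed $R_u/100$ to $\Phi$. By the left inequality, a solution of cost $Z'$ for the new instance yields one of cost at most $Z'+100\,\Phi$ for the old instance.

To bound the new optimum, take the exchange paths between the delivered assignment and an optimal solution of the old instance, with facilities as targets. Every postponed client starts a path. Assign it to the facility at the end of that path.

No facility that receives such a client exceeds its load in the optimal solution. The new distances $d(u,v)$ sum to at most the connection costs of the two assignments. By the right inequality of (5), the new optimum is at most $3\,OPT+300\,\Phi$. Lemma 6.3 completes the proof. □

## 7. GENERAL INSTANCES

In the original problem there are no sites, and no node knows the distance between two facilities or between two clients. We now construct a site instance from the known costs, which we write as $c(i,j)$.

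1. Every client $j$ picks its nearest facility, preferring smaller identifiers. Let $\delta_j$ be the distance. Each picked facility becomes the operator $i_v$ of a site $v$, and the clients that picked it are located at $v$. The nearest of them becomes $j_v$. Put $e_v=c(i_v,j_v)$.
2. For $u\ne v$, set $d(u,v):=c(i_u,j_v)+c(i_v,j_u)+e_u+e_v$.
3. Every facility $i$ is located at a site $v$ that minimizes $c(i,j_v)$. Its function becomes $f_i(z)+z\,c(i,j_v)$.

This takes $O(1)$ rounds. We let $s$ be the number of sites created.

LEMMA 7.1. *The result is a site instance whose optimum is at most $21\,OPT$. A solution of cost $Z'$ for it costs at most $Z'+2\,OPT$ in the original instance.*

PROOF. For distinct sites $u,v,w$ we have $c(i_u,j_w)\le c(i_u,j_v)+e_v+c(i_v,j_w)$. Adding the same inequality with $u$ and $w$ exchanged gives $d(u,w)\le d(u,v)+d(v,w)$. Distinct sites have positive distance. Otherwise $j_u$ and $j_v$ would both be at distance zero from $i_u$ and $i_v$, and one of them would have broken the tie incorrectly.

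Let client $j$ be at $u$ and facility $i$ at $v$, and put $c=c(i,j)$. Then $e_u\le\delta_j\le c$, and therefore
$$e_v\le c(i,j_v)\le c(i,j_u)\le3c .$$
It follows that $c(i_u,j_v)\le5c$ and $c(i_v,j_u)\le9c$. The new cost of this connection is $\pi=d(u,v)+c(i,j_v)\le21c$.

Conversely, $c\le\delta_j+c(i_u,j_v)+c(i,j_v)$. The middle term is at most $d(u,v)$ if $u\ne v$, and at most $\delta_j$ if $u=v$. Hence $c\le\pi+2\delta_j$. Finally, $\sum_j\delta_j\le OPT$. □

We can now put the parts together.

THEOREM 7.2. *Consider feasible metric facility location instances with polynomially bounded integer costs, in which every facility has a nondecreasing cost function described by $O(\log N)$ bits. In the complete bipartite network with $O(\log N)$-bit messages, an $O(1)$ approximation can be computed w.h.p. in $O(1)$ rounds.*

PROOF. Construct the site instance of Lemma 7.1.

Suppose first that $s\le N^{1/3}$. The instance consists of $s^2$ distances, $s$ client counts and $m$ facility descriptions. Choose a coordinator on the smaller side of the network; it has at least $N/2$ neighbors. The operators on its side send it the distances and counts through distinct neighbors. If the coordinator is a client, it receives the descriptions directly. If it is a facility, each of $m$ clients forwards one description. The coordinator computes an 8-approximation and returns the plan along the same routes.

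Now suppose that $s>N^{1/3}$. Apply Theorem 6.5 until at most $s/\log^6N$ sites remain. This takes at most 18 applications. Then run Algorithm 2, which takes $O(1)$ rounds by Theorem 5.6. Composing a 72-approximation with these reductions and with Lemma 7.1 gives a ratio below $10^{76}$. □

With $O(\log^7N)$-bit messages, the edges of $H$ reach the leader in $O(1)$ rounds without any shrinking. The ratio is then $21\cdot72+2=1514$.

All local computations that we introduce take polynomial time. In particular, to optimize at a site, one tries the $(O(\log N))^K=N^{o(1)}$ combinations of values of the functions $\hat g$ in its ball, and solves a minimum-cost flow problem for each.

COROLLARY 7.3. *For metric, polynomially bounded integer costs, each of the following problems has an $O(1)$ approximation that is computed w.h.p. in $O(1)$ rounds with $O(\log N)$-bit messages:*

- *facility location with non-uniform opening costs and hard capacities;*
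- *facility location with non-uniform opening costs and soft capacities;*
- *minimum-cost bipartite perfect matching.*

PROOF. Hard capacities were modeled in Section 3, and a solution of finite cost exceeds none of them. For soft capacities, let $f_i(z)$ be $\lceil z/u_i\rceil$ times the opening cost. For matching, take $m=n$, unit capacities and zero opening costs. □

## 8. CONCLUSIONS

For metric costs, the trade-off between time and approximation studied in [20] disappears up to constant factors, even with hard capacities. A sparse graph cannot preserve all distances within a constant factor. Guided by one crude solution, it can nevertheless preserve the optimum.

Several questions remain. Our ratio is very large, and it would be good to find a small one. A ratio below 3 would have further consequences. With connection costs 1 and 3, it would give a matching of linear size in any bipartite graph that has a perfect matching. The fastest congested clique algorithms that we know for this task take $O(\log\log N)$ rounds [11]. We also do not know whether randomization can be avoided. Finally, our exchange argument does not cover the fault-tolerant problem considered in [20], where every client needs several distinct facilities.
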